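# Kaleidoscope Matrices Capture Stable Linear Algorithms of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaleidoscope matrices (K-matrices) were proposed as one differentiable family containing every linear map that has a fast algorithm. The known guarantee covers only shallow algorithms: a circuit of size $s$ and depth $d$ costs $O(ds\log s)$ parameters, which for a sequential algorithm is no better than a dense matrix. We show that depth is irrelevant for numerically stable algorithms, if a small mean-square error is allowed. Let $\Gamma$ be the total sensitivity of a circuit to relative perturbations of its weights. We prove that an $n\times n$ contraction computed by such a circuit, of any depth and even with feedback, is within root-mean-square error $\varepsilon$ of a K-matrix with $\tilde O(s(1+\Gamma/n)/\varepsilon^2)$ parameters. In particular, every stable algorithm of size $n\,\mathrm{polylog}\,n$ is captured by $n\,\mathrm{polylog}\,n$ parameters. We also show that such a matrix has an approximate singular value decomposition whose factors are short products of orthogonal butterflies, with no added dimensions. As an application, every graph with $O(n)$ edges has an $\varepsilon$-approximate Fourier transform made of $n\cdot2^{O(\log^2(1/\varepsilon))}$ Givens rotations.

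## 1 Introduction

A dense linear layer costs $n^2$ parameters and operations, and many structured classes have been designed to avoid this cost. Dao et al. (2020) asked for a single class that could replace them all. They proposed K-matrices, which are products of butterfly matrices with fixed sparsity patterns, and proved that a linear circuit with $s$ gates and depth $d$ becomes a K-matrix with $O(ds\log s)$ parameters. This theorem is the basis of the expressiveness guarantee for later families such as Monarch matrices (Dao et al., 2022).

The theorem leaves three gaps between K-matrices and a universal representation.

(i) *Depth.* The bound is nearly tight only for highly parallel algorithms. A sequence of $O(n)$ plane rotations can have depth $\Omega(n)$, and the bound then exceeds $n^2$.

(ii) *Stability.* Butterflies are often constrained to be orthogonal during training. The orthogonal version of the theorem places diagonal matrices between them, with no bound on their entries.

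(iii) *Expansion.* The representation has dimension $\Theta(s)$. Orthogonal layers, such as those used for fine-tuning (Liu et al., 2024), must have dimension $n$.

We close these gaps for stable algorithms of nearly linear size. We measure error in Frobenius norm, which is the squared loss on isotropic inputs. Our main result (Section 2.3) replaces the depth $d$ by $\Gamma/n$, where $\Gamma$ is the first-order sensitivity of the circuit. Any sequence of rotations has $\Gamma=O(s)$. It is therefore represented as cheaply as if its gates were arranged in $s/n$ parallel layers, however they actually depend on one another. All factors in the representation are contractions.

In Section 2.4 we give two extensions. For circuits with bounded weights and size $o(n\log n)$, no stability assumption is needed. For stable circuits, the expansion can be removed, and the representation can be put in the form of a singular value decomposition. Section 3 applies these results to rotation sequences, graph Fourier transforms and ReLU networks. Earlier work is discussed in Appendix A, and the remaining appendices contain the proofs.

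## 2 A depth-free parameterization of stable structured matrices

Matrices are real, $n\ge2$ is a power of two, $0<\varepsilon\le1/2$, and logarithms have base two. We write $\|\cdot\|$ for the operator norm and $|Z|$ for the entrywise absolute value. A *contraction* is a matrix with $\|Z\|\le1$. We say that two $n\times n$ matrices are *$\varepsilon$-close* if
$$\|M-\tilde M\|_F\le\varepsilon\sqrt n .$$
Equivalently, the root-mean-square error on a uniformly random unit vector is at most $\varepsilon$.

### 2.1 Background: kaleidoscope matrices, linear circuits

**Kaleidoscope matrices.** We use the definitions of Dao et al. (2020). The butterfly matrix of order one is $1$. A butterfly matrix of order $N=2^j$ has the form
$$\begin{bmatrix}D_1&D_2\\D_3&D_4\end{bmatrix}\begin{bmatrix}B'&0\\0&B''\end{bmatrix},$$
where the $D_i$ are diagonal and $B',B''$ are butterflies of order $N/2$. It is an *orthogonal butterfly* if every factor in this recursion is orthogonal.

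The class $\mathcal{BB}^*$ consists of the products $B_1B_2^T$ of butterflies. Its subclass $\mathcal{OBB}$ consists of the products $O_1\Delta O_2^T$, with $O_1,O_2$ orthogonal butterflies and $\Delta$ diagonal. The class $(\mathcal{BB}^*)^w_e$ consists of the upper-left $n\times n$ corners of products of $w$ members of $\mathcal{BB}^*$ of order $en$, and $(\mathcal{OBB})^w_e$ is defined in the same way. Here $w$ is the *width* and $e$ is the *expansion*. Such a matrix has $O(wen\log(en))$ parameters and can be applied in as many operations.

**Linear circuits.** A circuit is a directed graph without self-loops, in which the wire $u\to v$ has a weight $A_{vu}$. It has $n$ input nodes with no incoming wires, and $n$ other nodes, the outputs, with no outgoing wires. Its size $s$ is the number of wires, and we assume $s\ge n$. The node values $z$ and the output $y$ satisfy
$$z=Az+Bx,\qquad y=Cz,$$
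where the zero-one matrices $B,C$ select the inputs and outputs. We require only that $I-A$ be invertible, which always holds for acyclic circuits. The circuit computes $M=C(I-A)^{-1}B$.

### 2.2 The sensitivity of a circuit

Let $f_v^T$ be row $v$ of $(I-A)^{-1}B$, the linear form computed at $v$. Let $b_v$ be column $v$ of $C(I-A)^{-1}$, the effect on the output of a unit error at $v$. Then $\partial M/\partial A_{vu}=b_vf_u^T$.

**Definition 2.1.** The *sensitivity* of a circuit is
$$\Gamma=\sum_{u\to v}\Big\|A_{vu}\frac{\partial M}{\partial A_{vu}}\Big\|_F=\sum_{u\to v}|A_{vu}|\,\|b_v\|\,\|f_u\| .$$

Each term is the first-order effect of a relative rounding error on one wire. Rescaling the internal nodes does not change $\Gamma$.

Suppose an algorithm applies a sequence of contractions to a set of registers, each acting on $O(1)$ of them. Then $\|f_v\|,\|b_v\|\le1$ and the weights are at most one, so $\Gamma\le s$. This covers the normalized FFT and every sequence of Givens rotations.

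### 2.3 All stable structured matrices are close to the kaleidoscope hierarchy

**Theorem 1.** *Let $M$ be an $n\times n$ contraction computed by a circuit of size $s$ and sensitivity $\Gamma$, of arbitrary depth. Then $M$ is $\varepsilon$-close to a matrix $\tilde M\in(\mathcal{BB}^*)^w_e$ with*
$$e=O(s/n),\qquad w=O\!\Big(\Big(1+\frac\Gamma n\Big)\frac{\log^3(1/\varepsilon)}{\varepsilon^2}\Big).$$
*Moreover, $\tilde M=\alpha Z$, where $\alpha=O(\log(1/\varepsilon))$ and $Z\in(\mathcal{OBB})^w_e$ has all entries of its diagonal factors in $[-1,1]$. If $M$ is orthogonal, one can take $\alpha=2$ and omit the factor $\log^3(1/\varepsilon)$.*

For fixed $\varepsilon$ the parameter count is $O((1+\Gamma/n)\,s\log s)$. It is nearly linear in $n$ whenever $s$ and $\Gamma$ are.

The proof (Appendix C) does not simulate the gates in order. It treats the circuit as a sparse system of equations, whose solutions are the triples (input, output, internal values). We multiply the internal values by a small number $\delta$, so that the solution space is almost the graph of $M$. We then approximate the projection onto this space by $D$ steps of a fixed orthogonal iteration.

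The norms $\|f_v\|$ control the error on the graph of $M$, and the norms $\|b_v\|$ control the error on its orthogonal complement. After the system is rescaled, the squared errors are about $\delta^2\Gamma$ and $\Gamma/(\delta D)^2$. Their sum can be made $O(\Gamma/D)$, and the depth never enters.

### 2.4 Extensions

**Bounded weights.** Bounded weights still allow exponentially large sensitivity. For an acyclic circuit, however, a determinant argument confines the instability to few directions.

**Theorem 2.** *Fix a constant $c$. Let the contraction $M$ be computed by an acyclic circuit of size $s$ whose weights have absolute value at most $c$. Then $M$ is $\varepsilon$-close to a matrix in $(\mathcal{BB}^*)^w_{O(s/n)}$ with*
$$w=2^{O((s/n)\,\varepsilon^{-2}\log^2(1/\varepsilon))}.$$

For fixed $\varepsilon$, every such circuit of size $O(n)$ therefore needs constant width and expansion. Size $o(n\log n)$ gives $n^{1+o(1)}$ parameters.

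**Orthogonal kaleidoscopes without expansion.** Call an orthogonal $n\times n$ matrix *$w$-fast* if both of the following hold:

- it lies in $(\mathcal{OBB})^w_1$, with all entries of its diagonal factors equal to $\pm1$;
- it is a product of at most $wn$ Givens rotations and one diagonal sign matrix.

**Theorem 3.** *Let the contraction $M$ be computed by a circuit with $s,\Gamma\le gn$, where $g\ge2$. Then $M$ is $\varepsilon$-close to $U\Delta V^T$, where $\Delta$ is a diagonal contraction and $U,V$ are $w$-fast with*
$$w=2^{O(\log^2(g/\varepsilon))}.$$
*If $M$ is orthogonal, one can take $\Delta=I$. If $M$ is symmetric, one can take $V=U$.*

For fixed $\varepsilon$ and $g=\mathrm{polylog}\,n$, the width is $(\log n)^{O(\log\log n)}$. In the other direction, a $w$-fast matrix has a circuit with $s,\Gamma=O(wn)$. So, up to approximation and this quasi-polynomial loss, orthogonal kaleidoscopes without expansion describe exactly the orthogonal maps with fast stable algorithms.

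The proof (Appendices D and E) first writes approximate singular vectors as shallow expressions in sparse matrices. It then evaluates these expressions by commutators of rotations, which borrow workspace from coordinates that already hold data.

## 3 Applications

### 3.1 Rotations in arbitrary order

Jacobi sweeps and greedy factorization algorithms produce rotations in a data-dependent order. A product of $t\ge n$ rotations has $s,\Gamma=O(t)$, so Theorem 1 gives the following.

**Corollary 4.** *Every product of $t\ge n$ Givens rotations is $\varepsilon$-close to a K-matrix of width $O(t/(n\varepsilon^2))$ and expansion $O(t/n)$.*

### 3.2 Fast Fourier transforms on all sparse graphs

Le Magoarou, Gribonval and Tremblay (2016) proposed to obtain a fast graph Fourier transform by approximately diagonalizing the Laplacian with few Givens rotations. We show that this is possible for every sparse graph, including expanders.

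**Corollary 5.** *Let $\mathcal L$ be the normalized Laplacian of a loopless graph with $n$ vertices, nonnegative edge weights and at most $gn$ edges, $g\ge2$. There are a diagonal matrix $\Lambda$ and a product $U$ of at most $n\cdot2^{O(\log^2(g/\varepsilon))}$ Givens rotations such that*
$$\|\mathcal L-U\Lambda U^T\|_F\le\varepsilon\|\mathcal L\|_F .$$

*Proof.* The matrix $M=I-\mathcal L$ is a symmetric contraction with nonnegative entries. Its depth-one circuit has $O(gn)$ wires and sensitivity $\mathbf 1^TM\mathbf 1\le n$. Apply Theorem 3. The sign matrix in $U$ can be moved next to $\Lambda$, where it cancels. Finally, $\|\mathcal L\|_F\ge\sqrt n$. ∎

For bounded average degree and fixed accuracy, the number of rotations is linear in $n$.

### 3.3 ReLU networks

Nonlinear gates of low sensitivity do not escape the hierarchy either. Consider an acyclic circuit of size $s$ whose non-input nodes may add a bias and apply a ReLU. At almost every input $x$, its Jacobian is computed by the linear circuit in which the wires into inactive nodes have weight zero. Let $\Gamma(x)$ be the sensitivity of that circuit.

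**Corollary 6.** *Suppose the network computes a $1$-Lipschitz map $\varphi$, and $\mathbb E\,\Gamma(x)\le\Gamma$ for $x\sim N(0,I)$. Then the matrix $M$ minimizing $\mathbb E\|\varphi(x)-Mx\|^2$ is $\varepsilon$-close to a K-matrix with the width of Theorem 1 and expansion $O(s/(n\varepsilon^2))$.*

The proof is in Appendix F.

## 4 Conclusion

Under squared loss, one fixed and well-conditioned kaleidoscope architecture of nearly linear size captures every stable algorithm of nearly linear size, whatever its depth. The results have limits. They do not give exact or operator-norm representations, and they say nothing about deep circuits with both large weights and large sensitivity. When $s$ is polynomially larger than $n$, Theorem 1 loses a factor of about $s/n$ even if $\Gamma=O(s)$. We also do not know whether the width in Theorem 3 can be made polynomial in $g/\varepsilon$.

## A Related Work

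### A.1 Depth of linear circuits

Universal circuits (Valiant, 1976) give a fixed graph of size $O(s\log s)$ for all circuits of size $s$. That graph is deep, and its wires skip layers at no charge. A K-matrix pays for carrying every value through every layer. Ye (2026) studies this cost for Fourier transforms.

Deleting few wires can reduce the depth of a shallow graph (Valiant, 1977). It cannot do so for general sparse graphs (Erdős, Graham and Szemerédi, 1975). Shou et al. (2026) approximately compress the depth of random one-dimensional orthogonal networks. We know of no earlier nearly linear K-matrix representation for stable circuits of unrestricted depth.

### A.2 Givens factorizations

Le Magoarou et al. (2016), Frerix and Bruna (2019), and Rusu and Rosasco (2020) search numerically for short rotation sequences. Frerix and Bruna show that generic orthogonal matrices need nearly $n^2$ rotations, and leave approximation in the presence of structure open. Theorem 3 gives an existence theorem for all stable structured matrices. It does not analyze those search algorithms.

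### A.3 Sources of the techniques

The idea closest to Theorem 1 comes from quantum algorithms. There, span programs and the transducers of Belovs, Jeffery and Yolcu (2023) replace a worst-case running time by the squared norm of a witness. Lemma C.3 combines the walk of Szegedy (2004) and Childs (2010) with the effective spectral gap argument of Lee et al. (2011). We add the rescaling that turns the sensitivity of an arbitrary, non-orthogonal circuit into two witnesses, and the recovery of a matrix from its graph.

Wire-by-wire error analysis goes back to Bauer (1974), and products of forward and backward norms appear in Ailon (2014). The determinant estimate for Theorem 2 is in the style of Morgenstern (1973) and Lück (1994).

Appendix D is an orthogonal analogue of the register simulation of Ben-Or and Cleve (1992). It uses commutator formulas of the kind developed by Childs and Wiebe (2013), and the choice of signs of O'Dorney (2014). Appendix E uses volume sampling (Deshpande et al., 2006) and the polynomials of Björck and Bowie (1971). We prove the versions that we need.

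## B Closure Lemmas

We use one result of Dao et al. (2020, Appendices G and K): every permutation matrix whose order is a power of two equals $O_1O_2^T$ for orthogonal butterflies $O_1,O_2$.

Call a matrix *disjoint* if its columns are unit vectors with disjoint supports.

**Lemma B.1.** *Let $N$ be a power of two, and let $V$ be a disjoint matrix with $N$ rows and at most $N/2$ nonzeros. There are a permutation $\Psi$ and an orthogonal butterfly $O$ such that, up to sign, each column of $V$ is a column of $\Psi O$. The matrix $O$ is a product of at most $N$ Givens rotations.*

*Proof.* A unit vector $v$ of length $2^j$, $j\ge1$, is the first column of an orthogonal butterfly with $2^j-1$ rotations. Indeed, let $v',v''$ be its halves and put $u_i=(v_i'^2+v_i''^2)^{1/2}$. Produce $(u,0)$ by induction, and rotate each pair $(u_i,0)$ to $(v'_i,v''_i)$.

Enlarge the support of each column of $V$ to a power of two, using unused coordinates. Permute these sets into consecutive intervals of decreasing length. The intervals are dyadically aligned, so the direct sum of their butterflies, padded with an identity, is an orthogonal butterfly. ∎

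A *stage* is a permutation matrix, a diagonal contraction, or a matrix $I-2VV^T$ with $V$ disjoint. Let $\mathcal S(d,N)$ be the set of matrices obtained by selecting rows and columns, in any order, from a product of at most $d$ stages of order $N$. Its members are contractions. The set is closed under transposition and under taking submatrices, and it grows with $N$.

**Lemma B.2.** *Let $d\ge1$.*

1. *If $Z_i\in\mathcal S(d_i,N)$, then $Z_1Z_2\in\mathcal S(d_1+d_2+2,N)$.*
2. *If $Z\in\mathcal S(d,N)$ is square and $t$ is a power of two, then $\frac1t\sum_{j<t}Z^j\in\mathcal S(O(td),2N)$.*
3. *A disjoint matrix with $N$ rows lies in $\mathcal S(1,N)$.*
4. *An $n\times n$ matrix in $\mathcal S(d,N)$ lies in $(\mathcal{OBB})^{O(d)}_{O(N/n)}$, with all diagonal factors contractions.*

*Proof.* (1) Join the two products by a partial permutation. This is a permutation times a zero-one diagonal matrix.

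(2) After two permutations, $Z$ is the upper-left corner of a product $U$ of stages. The matrix $H=2^{-1/2}\left[\begin{smallmatrix}I&I\\I&-I\end{smallmatrix}\right]$ is a stage, and $(I+Z)/2$ is the upper-left corner of $H(U\oplus I)H$. Apply this to each $Z^{2^i}$, and use (1) with
$$\frac1t\sum_{j<t}Z^j=\prod_{i<\log t}\frac{I+Z^{2^i}}2 .$$

(3) For each column, pick a coordinate in its support and reflect that coordinate vector onto the column. These reflections have disjoint supports, so together they form a stage.

(4) Pad the order to a power of two between $2N$ and $4N$. By Lemma B.1, $I-2VV^T=\Psi O\Sigma O^T\Psi^T$ with $\Sigma$ a diagonal sign matrix. So every stage has width at most three. Two more permutations move the selected submatrix to the corner. ∎

## C Circuits of Arbitrary Depth in the Hierarchy

In this appendix we prove Theorems 1 and 2.

**Definition C.1.** A *balanced system* for $M$ is a factorization $M=CL^{-1}B$ in which $|L|$, $|B|$ and $|C|$ are contractions. Its *size* is $n$ plus the order of $L$ plus the number of nonzeros in $L,B,C$. We write $X=L^{-1}B$ and $Y=CL^{-1}$.

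Both theorems follow from the next statement.

**Proposition C.2.** *Let the contraction $M$ have a balanced system of size $m$, and let $h\ge1$. Let $k$ be the least power of two with $2^{-k}\le\varepsilon/2$, and put $r=\lfloor\varepsilon^2n/(144k^2)\rfloor$.*

1. *Suppose each of $X,Y$ is within Frobenius distance $\sqrt{hn}$ of a matrix of rank at most $r$. Then $M$ is $\varepsilon$-close to $kZ$ for some $Z\in\mathcal S(O(hk^3/\varepsilon^2),O(m))$.*
2. *Suppose $M$ is orthogonal and $\|X\|_F^2,\|Y\|_F^2\le hn$. Then $M$ is $\varepsilon$-close to $2Z$ for some $Z\in\mathcal S(O(h/\varepsilon^2),O(m))$.*

**Proof of Theorem 1.** Delete isolated internal nodes, so that $O(s)$ nodes remain. Put $L_0=I-A$.

At a non-input node, $f_v=\sum_uA_{vu}f_u$. At an input node, $b_u=\sum_vA_{vu}b_v$. The triangle inequality gives $\sum_v\|f_v\|\|b_v\|\le2\Gamma$, and therefore
$$\sum_{v,u}|(L_0)_{vu}|\,\|b_v\|\,\|f_u\|\le3\Gamma .$$
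Put $p_u=\|f_u\|+\theta$ and $q_v=\|b_v\|+\theta$. Choose $\theta>0$ so small that the numbers $\gamma_{vu}=|(L_0)_{vu}|\,q_vp_u$ sum to at most $3\Gamma+n$. Define
$$\rho_v=\sum_u\gamma_{vu},\qquad\kappa_u=\sum_v\gamma_{vu},\qquad D_1=\operatorname{diag}\Big(\frac{q_v}{\sqrt{\rho_v}}\Big),\qquad D_2=\operatorname{diag}\Big(\frac{p_u}{\sqrt{\kappa_u}}\Big).$$

We claim that $M=(CD_2)(D_1L_0D_2)^{-1}(D_1B)$ is a balanced system.

- The entries of $|D_1L_0D_2|$ are $\gamma_{vu}/\sqrt{\rho_v\kappa_u}$. This matrix is a contraction by Cauchy–Schwarz.
- At an input node $v$ we have $\rho_v=p_vq_v$, $\|f_v\|=1$ and $\|b_v\|\le\|M\|\le1$. So the corresponding entry of $D_1B$ is $\sqrt{q_v/p_v}\le1$.
- In the same way, the entry of $CD_2$ at an output node $u$ is $\sqrt{p_u/q_u}\le1$.

Row $u$ of $X=D_2^{-1}L_0^{-1}B$ has squared norm $\kappa_u\|f_u\|^2/p_u^2\le\kappa_u$. Column $v$ of $Y$ likewise has squared norm at most $\rho_v$. Hence $\|X\|_F^2,\|Y\|_F^2\le3\Gamma+n$. Apply Proposition C.2 with $h=1+3\Gamma/n$, and then Lemma B.2(4). ∎

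**Proof of Theorem 2.** Insert trees of unit-weight wires to make every fan-in and fan-out at most two. The circuit now has $N=O(s)$ nodes, and $\||I-A|\|\le\beta:=1+2\max(c,1)$. Thus $L=(I-A)/\beta$, $B/\beta$ and $C$ form a balanced system.

The circuit is acyclic, so $\det L=\beta^{-N}$. All singular values of $L$ are at most one, so the $(r+1)$-th smallest is at least $\beta^{-N/(r+1)}$. Hence $L^{-1}$ is the sum of a matrix of rank $r$ and a matrix of norm at most $\beta^{N/(r+1)}$. Apply Proposition C.2(1) with $h=\beta^{2N/(r+1)}$, and then Lemma B.2(4). ∎

It remains to prove Proposition C.2. We first approximate the projection onto the kernel of a sparse matrix.

**Lemma C.3.** *Let $|T|$ be a contraction, and let $m$ be the total number of rows, columns and nonzeros of $T$. For every power of two $D$, there is a symmetric $P\in\mathcal S(O(D),2m)$ such that*
$$0\preceq P\preceq I,\qquad Pz=z\ \text{ whenever }Tz=0,\qquad\|PT^T\|\le1/D .$$

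*Proof.* Apply the Perron–Frobenius theorem to each connected component of the bipartite support graph of $T$. This gives positive vectors $\xi,\zeta$ with $|T|\zeta\le\xi$ and $|T|^T\xi\le\zeta$.

Define matrices $V_1,V_2$ with one row for each nonzero position $(i,j)$ of $T$. The only nonzero entries in that row are
$$V_1[(i,j),i]=\operatorname{sign}(T_{ij})\sqrt{|T_{ij}|\,\zeta_j/\xi_i},\qquad V_2[(i,j),j]=\sqrt{|T_{ij}|\,\xi_i/\zeta_j}.$$
All columns have norm at most one. Give each column of either matrix one new coordinate of its own, to bring its norm to one. Now $V_1,V_2$ are disjoint, they have $m$ rows, and $T=V_1^TV_2$.

Put
$$W=(2V_2V_2^T-I)(I-2V_1V_1^T),\qquad G=\frac1D\sum_{j<D}W^j,\qquad P=V_2^TG^TGV_2 .$$
The matrix $W$ is orthogonal and is a product of three stages. So $0\preceq P\preceq I$, and $P\in\mathcal S(O(D),2m)$ by Lemma B.2.

If $Tz=0$, then $W$ and $W^T$ fix $V_2z$, and hence $Pz=z$. Also $WV_1=V_1-2V_2T^T$. Therefore
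$$GV_2T^T=\tfrac12G(I-W)V_1=\frac{(I-W^D)V_1}{2D},$$
which has norm at most $1/D$. ∎

**Proof of Proposition C.2.** Let $D\ge16$ be a power of two, put $\delta=2/\sqrt D\le1/2$, and define
$$T=\frac12\begin{bmatrix}-\delta B&0&L\\0&\delta I&-C\end{bmatrix},\qquad J=\begin{bmatrix}I\\M\end{bmatrix},\qquad J'=\begin{bmatrix}-M^T\\I\end{bmatrix}.$$
Then $\||T|\|\le(\delta+\sqrt2)/2\le1$. Direct multiplication gives
$$T\begin{bmatrix}J\\\delta X\end{bmatrix}=0,\qquad\begin{bmatrix}J'\\0\end{bmatrix}=\frac2\delta\,T^T\begin{bmatrix}Y^T\\I\end{bmatrix}.\tag{1}$$

Take $P$ from Lemma C.3, and write its first $2n$ rows as $[\,Q\ \ Q'\,]$, with $Q$ square. Let $\Pi$ be the orthogonal projection onto the range of $J$, which is the graph of $M$. The range of $J'$ is its orthogonal complement. Put $E=Q-\Pi$.

*Step 1: $Q$ is close to $\Pi$.* By (1) and Lemma C.3,
$$EJ=-\delta Q'X,\qquad EJ'=\frac2\delta\,R\begin{bmatrix}Y^T\\I\end{bmatrix},$$
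where $R$ consists of the first $2n$ rows of $PT^T$. Here $\|Q'\|\le1$ and $\|R\|\le1/D$.

Separate the low-rank parts of $X$ and $Y$. This shows that $E[\,J\ \ J'\,]$ is a matrix of rank at most $2r$ plus a matrix of squared Frobenius norm at most
$$\delta^2hn+\frac{4(h+1)n}{\delta^2D^2}\le\frac{6hn}D .$$
The same is true of $E$, because all singular values of $[\,J\ \ J'\,]$ are at least one. Since $Q$ and $\Pi$ both lie between $0$ and $I$, we also have $\|E\|\le1$. Bound the $2r$ largest singular values of $E$ by one, and the others by the Eckart–Young theorem. This gives
$$\|E\|_F^2\le2r+6hn/D .\tag{2}$$

*Step 2: recovering $M$.* Split $\Pi,Q,E$ into $n\times n$ blocks. We have
$$\Pi_{22}=I-(I+MM^T)^{-1},\qquad\Pi_{21}=(I-\Pi_{22})M,\qquad\|\Pi_{22}\|\le\tfrac12 .$$

In case (2) of the proposition, $\Pi_{21}=M/2$, and (2) holds with $r$ replaced by $0$. Take $Z=Q_{21}$, with $D$ the least power of two that is at least $24h/\varepsilon^2$.

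In case (1), take $Z=\frac1k\sum_{j<k}Q_{22}^jQ_{21}$. It lies in $\mathcal S(O(kD),O(m))$ by Lemma B.2. Since $Q_{21}=(I-Q_{22})M+E_{21}+E_{22}M$,
$$kZ-M=-Q_{22}^kM+\sum_{j<k}Q_{22}^j(E_{21}+E_{22}M).$$
Telescoping gives $\|Q_{22}^k-\Pi_{22}^k\|_F\le k\|E\|_F$. Hence
$$\|kZ-M\|_F\le2^{-k}\sqrt n+3k\|E\|_F .$$
Let $D$ be the least power of two that is at least $432hk^2/\varepsilon^2$. By (2), $\|E\|_F\le\varepsilon\sqrt n/(6k)$, and the claim follows. ∎

## D Orthogonal Matrices Without Expansion

Call a matrix *simple* if it has the form $\sum_i\sigma_iu_iv_i^T$, where the unit vectors $u_i$ have disjoint supports and so do the unit vectors $v_i$. Submatrices of simple matrices are simple.

**Definition D.1.** A matrix has *level at most $\ell$* if it is the value of a binary tree of sums and products with the following properties. The tree has depth at most $\ell$ and simple matrices at its leaves. Every subexpression has norm at most $2^\ell$ and at most $2^\ell n$ rows and columns.

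Transposition preserves the level. By using balanced trees, a sum of $t$ matrices, or a product of $t$ contractions, raises the level by at most $\lceil\log t\rceil$. A stage is a sum of at most two simple matrices, and selecting rows or columns is multiplication by a simple matrix. So every member of $\mathcal S(d,gn)$ has level $O(\log(2dg))$.

**Proposition D.2.** *Put $c_0=10^{-6}$. Let $M$ be orthogonal and $c_0\varepsilon^4$-close to a contraction $\tilde M$ of level $\ell$. Then $M$ is $\varepsilon$-close to a $w$-fast matrix with $w=2^{O((\ell+\log(1/\varepsilon))^2)}$.*

We need two lemmas. The first moves most eigenvalues away from $-1$, so that a logarithm can be approximated.

**Lemma D.3.** *For every orthogonal $M$ there is a diagonal sign matrix $\Sigma$ with the following property. For every $\tau>0$, at most $3\tau n$ eigenvalues $e^{i\theta}$ of $M\Sigma$ satisfy $|\tan(\theta/2)|\ge1/\tau$.*

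*Proof.* Choose $\Sigma$ to maximize $|\det(I+M\Sigma)|$. The average of this determinant over all $\Sigma$ is $1$, so the maximum is positive. Put $W=M\Sigma$ and $K=(I+W)^{-1}(I-W)$. The matrix $K$ is skew-symmetric, with eigenvalues $-i\tan(\theta/2)$.

Let $P_S$ be the projection onto a set $S$ of coordinates. Then
$$I+W(I-2P_S)=(I+W)\big(I-(I-K)P_S\big),$$
and the last factor has determinant $\det K_{SS}$. By maximality, $|\det K_{SS}|\le1$ for all $S$. Hence
$$\prod_\theta\sqrt{1+\tau^2\tan^2(\theta/2)}=\det(I+\tau K)=\sum_S\tau^{|S|}\det K_{SS}\le e^{\tau n}.$$
Each eigenvalue in question contributes a factor of at least $\sqrt2$, so there are at most $2\tau n/\ln2$ of them. ∎

**Lemma D.4.** *Let $K\ge2$ and $u\le K$. Let $G_i,G_i'$ $(1\le i\le u)$ be skew-symmetric with norms at most $K$, and put $H=\sum_i[G_i,G'_i]$. Let $p\ge1$ be an integer, $0<\eta<1$ and $|\tau|\le1$. Then $e^{\tau H}$ is within $\eta$, in operator norm, of a product of at most $(2^pK)^{O(1)}\eta^{-1/p}$ factors $e^{\tau'G_i}$ or $e^{\tau'G'_i}$, each with its own $|\tau'|\le1$.*

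*Proof.* By inverting the product, we may assume $\tau\ge0$. Start from
$$S_3(t)=\prod_ie^{tG_i}e^{tG'_i}e^{-tG_i}e^{-tG_i'}=\exp(t^2H+O(t^3)).$$
Given $S_q(t)=\exp(t^2H+O(t^q))$, put
$$S_{q+1}(t)=S_q(at)\,S_q(bt)^{-1}S_q(at),\qquad a^2=(2-2^{2/q})^{-1},\quad b=2^{1/q}a .$$
Then $2a^2-b^2=1$ and $2a^q=b^q$. By the Baker–Campbell–Hausdorff formula, $S_{q+1}(t)=\exp(t^2H+O(t^{q+1}))$.

For $q\ge3$ we have $a,b\le2$. So $S_q(t)$ has $4u\,3^{q-3}$ factors, with coefficients at most $2^{q-3}t$ in absolute value. Put $\Lambda=6^qK^2$. The power series of $S_q(t)$ and of $e^{t^2H}$ are majorized in norm by those of $e^{\Lambda t}$ and $e^{\Lambda^2t^2}$, and they agree below order $q$. Hence
$$\|S_q(t)-e^{t^2H}\|\le6(\Lambda t)^q\qquad(0\le\Lambda t\le1).$$

Take $q=4p$, $R=\lceil6\Lambda^4\eta^{-1/p}\rceil$ and $t=\sqrt{\tau/R}$. Then $S_q(t)^R$ differs from $e^{\tau H}$ by at most $6\Lambda^{4p}R^{1-2p}\le\eta$. Its coefficients are at most $\Lambda t\le1$. ∎

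**Proof of Proposition D.2.** We make four approximations, each with error at most $(\varepsilon/4)\sqrt n$ in Frobenius norm.

*Step 1: a logarithm.* Let $W=M\Sigma$ be as in Lemma D.3. Put $\tau=\varepsilon^2/400$ and $t=\lceil10^4/\varepsilon^3\rceil$, and define the skew-symmetric matrix
$$F(W)=\sum_{j=1}^t\frac{(-1)^{j+1}}j\big(W^j-(W^T)^j\big).$$
The eigenvalue of $F(W)$ corresponding to $e^{i\theta}$, $|\theta|<\pi$, is $i$ times the $t$-th partial Fourier sum of $\theta$. By Abel summation, that sum differs from $\theta$ by at most $2/(t\cos(\theta/2))$. All but $3\tau n$ eigenvalues have $\cos(\theta/2)\ge\tau/2$. Therefore
$$\|W-e^{F(W)}\|_F^2\le12\tau n+\frac{16n}{t^2\tau^2}\le\frac{\varepsilon^2n}{16}.$$

*Step 2: a shallow logarithm.* Put $\Omega=F(\tilde M\Sigma)$. It is skew-symmetric, has norm at most $2(1+\ln t)$, and has level $O(\ell+\log(1/\varepsilon))$. Telescoping the powers gives
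$$\|\Omega-F(W)\|_F\le2t\,\|\tilde M-M\|_F\le(\varepsilon/4)\sqrt n .$$
On skew-symmetric matrices the exponential is $1$-Lipschitz in Frobenius norm. So we may replace $F(W)$ by $\Omega$.

*Step 3: removing diagonal blocks.* Let $k$ be the least power of two that is at least $64(1+\ln t)^2/\varepsilon^2$. If $n<k$, factor $M$ exactly into at most $n^2$ Givens rotations and a sign matrix. Each rotation has constant width, so the proposition holds in this case.

Otherwise, partition the coordinates at random into $k$ blocks of size $m=n/k$. Since $\Omega$ has zero diagonal, its diagonal blocks have expected total squared norm at most $\|\Omega\|_F^2/k\le\varepsilon^2n/16$. Fix a partition that achieves this bound, and let $\Omega'$ be $\Omega$ with these blocks set to zero. Relabel the coordinates so that the blocks are consecutive. Let $L=O(\ell+\log(1/\varepsilon))$ be an integer that bounds both $\log k$ and the level of the relabeled $\Omega$.

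*Step 4: evaluating the expression in place.* Let $E_a$ be the $n\times m$ inclusion of block $a$. For $a\ne b$ and an $m\times m$ matrix $Z$, put
$$G_{ab}(Z)=E_aZE_b^T-E_bZ^TE_a^T .$$
For distinct $a,b,c$ we have
$$[G_{ac}(Z_1),G_{cb}(Z_2)]=G_{ab}(Z_1Z_2).\tag{3}$$
Thus block $c$ serves as workspace, whatever it contains.

If $Z$ is simple, then $e^{\tau G_{ab}(Z)}$ is $O(1)$-fast for every real $\tau$. To see this, apply Lemma B.1 to the vectors $E_au_i$ and $E_bv_i$, which have at most $2m\le n/2$ nonzeros in total. Conjugation by $\Psi O$ turns the exponential into a product of rotations on disjoint pairs of coordinates. Up to a permutation, such a product is a single butterfly factor.

Cut every subexpression of $\Omega$ into $m\times m$ blocks, padding with zeros. A block of a product node is a sum of at most $2^Lk$ products of blocks of its children. A block of a sum node has the form $Z_1I+Z_2I$. In both cases, (3) expresses $G_{ab}$ of the block as a sum of $2^{O(L)}$ commutators. The generators have norm at most $2^L$ and come from blocks of the children or from $I$. At the root,
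$$\Omega'=\sum_{a<b}G_{ab}(\Omega_{ab}I)$$
is a sum of commutators of the same kind.

Apply Lemma D.4 with $p=L$, first to $e^{\Omega'}$ and then recursively, until only simple blocks remain. There are at most $L+1$ rounds. To reach accuracy $2^{-y}$ in one round, use at most $2^{CL+y/L}$ factors with formula error $2^{-y-1}$, where $C$ is an absolute constant. Then approximate each factor to accuracy $2^{-y'}$, where
$$y'=(1+1/L)\,y+CL+1 .$$
All factors are orthogonal, so the errors add up to at most $2^{-y}$.

Start from $y=\log(4/\varepsilon)$. Since $(1+1/L)^{L+1}\le4$, the final value of $y$ is $O(L^2)$. Each round multiplies the number of factors by at most $2^{y'-y}$, so their total number is $2^{O(L^2)}$. Hence $e^{\Omega'}$ is within $\varepsilon/4$, in operator norm, of a $2^{O(L^2)}$-fast matrix. Multiplying on the right by $\Sigma$ completes the proof. ∎

## E Fast Singular Vectors

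In this appendix we prove Theorem 3. For a contraction $Z$, define
$$p_t(Z)=Z\sum_{j<t}\binom{2j}j4^{-j}(I-Z^TZ)^j .$$
This applies an odd polynomial $p_t$ to the singular values of $Z$, or to its eigenvalues if $Z$ is symmetric. We record its properties.

- The derivative of $p_t(x)$ telescopes to a positive multiple of $(1-x^2)^{t-1}$. Also $p_t(1)=1$. So $p_t$ increases on $[-1,1]$, and $p_t(Z)$ is a contraction.
- The infinite series has sum $1$ for $0<x\le1$, and its tail is at most $(1-x^2)^t/x$. Hence
$$0\le1-p_t(x)\le2\tau\qquad\text{if }\tau\le x\le1\text{ and }t\ge\tau^{-3}.\tag{4}$$
- For contractions $Z,Z'$, telescoping gives
$$\|p_t(Z)-p_t(Z')\|_F\le t^2\|Z-Z'\|_F .\tag{5}$$
- The level of $p_t(Z)$ exceeds that of $Z$ by $O(\log 2t)$.

The main tool is the following lemma.

**Lemma E.1.** *Let $A$ be a symmetric $n\times n$ contraction of level $\ell$, and let $0<\beta,\eta\le1/2$. There are:*

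- *a partition of $[-1,1]$ into intervals of length at most $\beta$, depending only on $\beta$, $\eta$ and the spectrum of $A$;*
- *an orthogonal matrix $U=[\,U_1\ \cdots\ U_k\,]$, where $U_j$ spans the spectral subspace of $A$ for the $j$-th interval;*
- *a contraction of level $\ell+O(\log(1/(\beta\eta)))$ that is $\eta$-close to $U$.*

**Proof of Theorem 3.** By the proof of Theorem 1, $M$ is $(\varepsilon/2)$-close to $\alpha Z$, where $1\le\alpha=O(\log(1/\varepsilon))$ and $Z$ is a contraction of level $O(\log(g/\varepsilon))$. Put $\beta=\varepsilon/(10\alpha)$. We show that $Z$ is $5\beta$-close to $U\Delta V^T$, with $U,V$ fast and $\Delta$ diagonal.

Put $\tau=c_0\beta^4/4$, $t=\lceil\tau^{-3}\rceil$ and $\eta=\tau/t^2$. Apply Lemma E.1 to $ZZ^T$ and to $Z^TZ$, with interval length $\beta^2$ and accuracy $\eta$. The two spectra agree, so we may use the same intervals. We obtain orthogonal matrices $U_0,V_0$ and approximating contractions $\tilde U_0,\tilde V_0$. The matrix $Z_0=U_0^TZV_0$ is block diagonal.

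Call a block *small* if its interval contains a number below $\beta^2$. Its singular values are then at most $2\beta$. In any other block, the singular values are at least $\beta$ and lie within $\beta$ of a common value $\sigma_j\in[0,1]$. Let $\Delta$ equal $0$ on the small blocks and $\sigma_jI$ on the others. Let $E$ be the coordinate projection onto the small blocks, and let $\Theta$ be the orthogonal polar factor of
$$Z_1=E+(I-E)Z_0(I-E).$$
Then $\|Z_0-\Theta\Delta\|\le2\beta$.

The singular values of $Z_1$ lie in $[\beta,1]$. By (4) and (5), the contraction
$$p_t\big(E+(I-E)\tilde U_0^TZ\tilde V_0(I-E)\big)$$
is $(2\tau+2t^2\eta)$-close to $\Theta$, and $2\tau+2t^2\eta=c_0\beta^4$.

So each of $U_0,\Theta,V_0$ is $c_0\beta^4$-close to a contraction of level $O(\log(g/\varepsilon))$. By Proposition D.2, each is $\beta$-close to a $2^{O(\log^2(g/\varepsilon))}$-fast matrix. Substitute these into $U_0\Theta\Delta V_0^T$. This gives the required $5\beta$-approximation of $Z$, and so $M$ is $\varepsilon$-close to $U(\alpha\Delta)V^T$.

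The diagonal entries of $U^TMV$ lie in $[-1,1]$. Truncating the entries of $\alpha\Delta$ to that interval therefore does not increase the error. Call the truncated matrix $\Delta$ again.

If $M$ is orthogonal, the columns of $U^TMV$ are unit vectors. Since $\Delta\succeq0$, we get $\|I-\Delta\|_F\le\|U^TMV-\Delta\|_F$. So $M$ is $2\varepsilon$-close to $UV^T$, and it suffices to halve $\varepsilon$.

If $M$ is symmetric, replace $Z$ by $(Z+Z^T)/2$. Apply Lemma E.1 to this matrix, with interval length $\beta$ and accuracy $c_0\beta^4$. Then $\|Z-U_0\Delta U_0^T\|\le\beta$ for a diagonal contraction $\Delta$. Apply Proposition D.2 to $U_0$, and scale and truncate as before. ∎

To prove Lemma E.1, we choose a basis of each spectral subspace from the columns of its projection.

**Lemma E.2.** *Let $W$ be an $n\times m$ matrix with orthonormal columns, and let $0<\tau\le1/2$. There is a set $S$ of $m$ rows such that $W_S$ is invertible and has at most $2\tau n$ singular values below $\tau$.*

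*Proof.* Draw $S$ with probability $\det(W_S)^2$. If $\sigma_i$ are the singular values of $W_S$, the Cauchy–Binet formula gives
$$\prod_i\big(1+\tau^2(\sigma_i^{-2}-1)\big)=\frac{\det(W_S^TW_S+\tau^2W_{S^c}^TW_{S^c})}{\det(W_S)^2}=\sum_{|S'|=m}\tau^{2|S'\setminus S|}\,\frac{\det(W_{S'})^2}{\det(W_S)^2}.$$
The expectation of the right side is at most
$$\sum_j\binom mj\binom{n-m}j\tau^{2j}\le(1+\tau)^n\le e^{\tau n}.$$
Fix $S$ for which the product is at most $e^{\tau n}$. Every factor is at least $1$, and each $\sigma_i<\tau$ contributes at least $7/4$. Since $\ln(7/4)>1/2$, the claim follows. ∎

**Proof of Lemma E.1.** Put
$$k=\lceil2/\beta\rceil+1,\qquad\tau=\frac{\eta^2}{16k},\qquad t=\lceil\tau^{-3}\rceil,\qquad\delta=\frac{\beta\eta^2}{12k^2t^4}.$$
Take cut points $a_j=a_0+j\beta$ for $0\le j\le k$, with $a_0$ uniform in $(-1-\beta,-1)$. Each eigenvalue is within $\delta$ of a cut point with probability at most $2\delta/\beta$. Fix $a_0$ so that at most $2\delta n/\beta$ eigenvalues are this close and none is a cut point.

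*The exact basis.* Let $P_j=W_jW_j^T$ be the spectral projection for $(a_{j-1},a_j)$, where $W_j$ has $n_j$ orthonormal columns. Choose $S_j$ for $W_j$ by Lemma E.2. Split the coordinates into consecutive groups of sizes $n_j$. Let $R_j$ be the partial permutation that sends group $j$ onto $S_j$ and sends the other groups to zero. Then
$$V=\sum_jP_jR_j=[\,W_1\ \cdots\ W_k\,]\,\operatorname{diag}\big((W_j)_{S_j}^T\big)$$
is an invertible contraction. Its polar factor $U$ has the required block structure. At most $2k\tau n$ singular values of $V$ are below $\tau$, so (4) gives
$$\|p_t(V)-U\|_F^2\le(2k\tau+4\tau^2)\,n\le\eta^2n/4 .$$

*The shallow approximation.* Put $t'=\lceil(3/\delta)^3\rceil$ and
$$\tilde P_j=\tfrac12\Big(p_{t'}\big(\tfrac{A-a_{j-1}I}3\big)-p_{t'}\big(\tfrac{A-a_jI}3\big)\Big),\qquad\tilde V=\sum_j\tilde P_jR_j .$$
Since $p_{t'}$ is increasing and bounded by one, $\tilde P_j\succeq0$ and $\sum_j\tilde P_j\preceq I$. The matrices $R_j^T$ have orthogonal ranges. So $\|\tilde V^Ty\|^2\le\sum_j\|\tilde P_jy\|^2\le\|y\|^2$, and $\tilde V$ is a contraction.

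By (4) and the choice of cut points,
$$\|\tilde P_j-P_j\|_F^2\le(2\delta/\beta+\delta^2)\,n\le3\delta n/\beta .$$
Summing over $j$ gives $\|\tilde V-V\|_F\le\eta\sqrt n/(2t^2)$. By (5), the contraction $p_t(\tilde V)$ is $\eta$-close to $U$. The numbers $k,t,t'$ are polynomial in $1/(\beta\eta)$, so its level is $\ell+O(\log(1/(\beta\eta)))$. ∎

## F ReLU Networks

**Proof of Corollary 6.** Gaussian integration by parts gives $M=\mathbb E[\varphi(x)x^T]=\mathbb E\,\nabla\varphi(x)$. Draw $t=\lceil12/\varepsilon^2\rceil$ independent inputs $x_i$, and let $\bar M$ be the average of their Jacobians. Each Jacobian is a contraction. Hence $\bar M$ is a contraction, and $\mathbb E\|\bar M-M\|_F^2\le n/t$.

By Markov's inequality, with probability at least $1/3$ we have both
$$\|\bar M-M\|_F\le(\varepsilon/2)\sqrt n\qquad\text{and}\qquad\frac1t\sum_i\Gamma(x_i)\le3\Gamma .$$
Fix such inputs. Run the $t$ linearized circuits in parallel, and average their outputs. This circuit computes $\bar M$ with $O(ts)$ wires. Averaging divides the sensitivity of each copy by $t$, and the added input and output wires contribute at most $2n$. So the sensitivity is at most $3\Gamma+2n$. Apply Theorem 1 with error $\varepsilon/2$. ∎
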